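# Which surrogate functions find the optimal policy? Monotonic improvement and global convergence with function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate functions obtained from functional mirror ascent improve a policy monotonically under any parameterization. We determine when this improvement ends at the optimum for log-linear policies and linear action-values. Within a broad class of monotone surrogates, it always does if and only if the surrogate shifts the log-probability of a rare action by a fixed multiple of its advantage. The softmax surrogate sMDPO fails this test, as do reward-weighted regression and KL-penalized TRPO. With two parameters, exact advantages and exact maximization, their return can stay below $\delta$ forever although $1-\delta$ is attainable.

We then construct a surrogate that lower-bounds the return for every parameterization, is concave in the logits, and converges globally. If the action-values are within $\zeta$ of linear, its last iterate is suboptimal by $O\big((\log|\mathcal A|/T+\kappa\zeta)/(1-\gamma)\big)$, where $\kappa$ depends only on the features. No concentrability coefficient appears, and no surrogate in the class has a smaller worst-case error floor, up to a constant.

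## 1 INTRODUCTION

Policy gradient methods such as TRPO (Schulman et al., 2015), PPO (Schulman et al., 2017) and MDPO (Tomar et al., 2022) alternate between collecting data and maximizing a surrogate function. Vaswani et al. (2022) introduced FMA-PG, a framework whose surrogates lie below the return and therefore guarantee improvement however the policy is parameterized. Its main instance, sMDPO, is also concave in the logits, so each update of a log-linear policy is a convex problem.

This guarantee does not say how good the final policy is. Asad et al. (2025) analyze the same update under the name SPMA and prove convergence to a neighbourhood of the optimum. Its size depends on a projection error that need not vanish even when the action-values are exactly linear. Natural policy gradient (NPG; Kakade, 2001) reaches the optimum on such problems (Agarwal et al., 2021), but has no improvement guarantee for general parameterizations. *Which monotone surrogates converge to the optimal policy under function approximation, and can one of them be concave?* We answer both questions.

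**A characterization**: In Section 3, we associate a scalar *response* with each surrogate built from the importance ratio. In Section 4, we show that a monotone surrogate with an analytic response converges globally on all linear problems exactly when its response is proportional to the advantage. Thus sMDPO can fail at every step-size covered by its improvement guarantee. Vaswani et al. suggest state-dependent step-sizes as a refinement. We show that letting the step-size depend on the state's value breaks even MDPO.

**A monotone, concave and globally convergent surrogate**: In Section 5, we construct such a surrogate by changing the tails of MDPO. It uses only the log-ratio of the sampled action, and its guarantees hold with Monte Carlo returns and an arbitrary baseline.

**The optimal error under misspecification**: We bound the error of its last iterate through a condition number of the features, with no assumption on the distributions that the iterates induce. We also prove matching lower bounds.

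## 2 PROBLEM FORMULATION

We consider finite MDPs with a fixed discount factor $\gamma\in[0,1)$ and an initial distribution $d_0$ of full support. The action set may depend on the state. Rewards lie in $(0,1-\gamma)$, so the value functions $V^\pi,Q^\pi$ and the return $J(\pi)=\mathbb E_{d_0}V^\pi$ lie in $(0,1)$. A step-size $\eta$ in these units corresponds to $(1-\gamma)\eta$ for rewards in $[0,1]$.

Let $A^\pi=Q^\pi-V^\pi$, $d^\pi(s)=\sum_k\gamma^k\Pr_\pi(s_k=s)$ and $\mu^\pi(s,a)=d^\pi(s)\pi(a|s)$. The optimal return is $J^*$, and a subscript $t$ refers to the iterate $\pi_t$. We use the performance difference lemma (Kakade and Langford, 2002), which holds for every initial distribution:
$$J(\pi')-J(\pi)=\sum_{s,a}\mu^{\pi'}(s,a)A^\pi(s,a).\tag{1}$$

Given features $\phi(s,a)\in\mathbb R^d$ and a positive initial policy $\pi_0$, the *log-linear policies* are
$$\pi_\theta(a|s)\propto\pi_0(a|s)\exp\langle\theta,\phi(s,a)\rangle .$$
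A *problem* consists of an MDP, features and $\pi_0$. Let $\mathcal U$ be the space of functions $(s,a)\mapsto\langle w,\phi(s,a)\rangle+b(s)$, and let $\operatorname{dist}$ denote distance in the supremum norm. The *misspecification* of a problem is
$$\zeta=\sup_\pi\operatorname{dist}(Q^\pi,\mathcal U).$$
We call a problem *linear* if $\zeta=0$. This includes linear MDPs (Jin et al., 2020).

## 3 RATIO SURROGATES

### 3.1 Surrogates and Their Responses

Write $u_\theta=\log(\pi_\theta/\pi_t)$. A *ratio surrogate* has the form
$$\ell_t(\theta)=J(\pi_t)+\sum_{s,a}\mu_t(s,a)\,f\big(u_\theta(s,a),Q_t(s,a),V_t(s)\big),\qquad f(u,Q,V)=\int_0^u e^x g(x,Q,V)\,dx.\tag{2}$$
Here $g:\mathbb R\times(0,1)^2\to\mathbb R$ is continuous and nonincreasing in $x$. We require it to have exactly one zero $x=h(Q,V)$, whose sign is that of $Q-V$. In other words, $f$ is concave in the ratio $\rho=e^u$ and has a single peak.

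We call $h$ the *response*. It is the change in log-probability that the surrogate prefers for a rare action when the policy is nearly deterministic.

Adding a state-dependent multiple of $\rho-1$ to $f$ leaves (2) unchanged. After such an addition, the following objectives are ratio surrogates, with $A=Q-V$ and $0<\eta\le1$.

| Method | $f$ | Response $h$ |
|---|---|---|
| sMDPO, SPMA | $Au-(\rho-1-u)/\eta$ | $\log(1+\eta A)$ |
| Reward-weighted regression (Peters and Schaal, 2007; Ghosh et al., 2020) | $Qu-V(\rho-1)$ | $\log(Q/V)$ |
| KL-penalized TRPO | $A(\rho-1)-(\rho-1-u)/\eta$ | $-\log(1-\eta A)$ |
| MDPO | $A(\rho-1)-(\rho u-\rho+1)/\eta$ | $\eta A$ |
| AWR (Peng et al., 2019) | $(e^{\eta A}u-\rho+1)/\eta$ | $\eta A$ |

PPO's clipped objective and TRPO with a hard constraint are outside this class.

### 3.2 Safety and Consistency

A ratio surrogate is *safe* if $g(0,Q,V)=Q-V$ and, in every MDP, it is at most the return of every positive policy substituted for $\pi_\theta$. Any update that increases a safe surrogate increases $J$, for any parameterization. Vaswani et al. (2022, Proposition 3) show that sMDPO is safe for $\eta\le1$.

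An *exact run* is a sequence of log-linear policies with $\theta_0=0$ and $\theta_{t+1}\in\arg\max_\theta\ell_t(\theta)$. This is FMA-PG with its inner loop solved to optimality. A surrogate is *consistent* if $J(\pi_t)\to J^*$ along every exact run on every linear problem.

## 4 THEORETICAL GUARANTEES

**Theorem 1 (Characterization of consistency).** *A safe ratio surrogate with a real-analytic response is consistent if and only if $h(Q,V)=\eta(Q-V)$ for a constant $\eta>0$.*

An analytic function that equals $\eta(Q-V)$ for $Q<V$ equals it everywhere. The theorem therefore follows from the next two propositions, which we prove in Appendix B. Neither assumes analyticity.

**Proposition 1 (Failure of nonlinear responses).** *Consider a ratio surrogate for which $h(Q,V)/(Q-V)$ is not constant on $\{Q<V\}$. For every $\delta\in(0,1)$, there is a linear problem with five states, two features and uniform $\pi_0$ on which exact runs exist, and all of them satisfy*
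$$J(\pi_t)\le\delta\ \text{ for every }t,\qquad\text{while}\qquad\sup_\theta J(\pi_\theta)\ge1-\delta .$$
*If $\pi_0$ need not be uniform, two actions suffice.*

**Proposition 2 (Convergence of linear responses).** *Every safe ratio surrogate with $h(Q,V)=\eta(Q-V)$ is consistent.*

An example shows the mechanism behind Proposition 1. Take three states, each with one rare action. Give the rare actions advantages $-\frac12,-\frac34,\frac12$ and features $(1,0),(0,1),(-13,8)$, so that the advantages are linear in the features. With $\eta=1$, sMDPO prefers to multiply the first two probabilities by $\frac12$ and $\frac14$. If the third action is much rarer, the first two determine the update. The probability of the third action, which is optimal, is then multiplied by about $2^{13}4^{-8}=\frac18$. It has even less influence on the next update, and it never recovers.

Proposition 1 applies to the first three rows of the table, for every $\eta\in(0,1]$. It also applies to MDPO with any continuous, positive, non-constant step-size $\eta(V_t(s))$.

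**Comparison to SPMA**: The error floor in the analysis of Asad et al. (2025) cannot be removed on linear problems. It can be nearly the entire range of the return.

**Connection to softmax policy gradient**: Mei et al. (2023) and Lin et al. (2025) show that approximation error does not determine whether softmax policy gradient converges in bandits with linear features. Proposition 1 concerns exact maximization, which is invariant under invertible linear maps of the features. Huang et al. (2026) study coverage collapse in post-training and relate several regression objectives for log-linear policies to NPG.

## 5 INSTANTIATING THE CHARACTERIZATION

### 5.1 Concave MDPO

MDPO and AWR have the required response. However, MDPO is a bounded, non-constant function of the logits, so it is not concave. AWR is concave, but it is not tangent to $J$ and so is not safe. We obtain all three properties by keeping MDPO near its target and replacing its tails. Define
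$$\Psi(x)=\begin{cases}e^{-1/2}\,(x+\tfrac52)&x<-\tfrac12,\\[2pt] e^x\,(\tfrac32-x)&|x|\le\tfrac12,\\[2pt] e^{1/2}&x>\tfrac12.\end{cases}$$

Let $\hat Q(s,a)\in[0,1]$ be any unbiased estimate of $Q_t(s,a)$, such as a Monte Carlo return. Let $b_t(s)\in[0,1]$ be any baseline, and set $\hat A=\hat Q-b_t$. The *concave MDPO* (cMDPO) surrogate is
$$\ell_t(\theta)=J(\pi_t)+\sum_{s,a}\mu_t(s,a)\;\mathbb E\left[\frac{e^{\eta\hat A}}{\eta}\Big(\Psi(u_\theta-\eta\hat A)-\Psi(-\eta\hat A)\Big)\right].\tag{3}$$
When $\hat A=A_t$ and $\eta\le\frac12$, this is a ratio surrogate with response $\eta A$. It coincides with MDPO as long as $|u_\theta-\eta A_t|\le\frac12$.

### 5.2 Global Convergence

The example in Section 4 relies on a linear dependency among the features with very unequal coefficients. We now measure this imbalance. A *circuit* is a nonzero $c\in\mathcal U^\perp$ whose support is minimal under inclusion. Define
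$$\kappa=\max\big\{\,\|c\|_1/|c(s,a)|\;:\;c\text{ is a circuit and }c(s,a)\ne0\,\big\},$$
with $\kappa=1$ if there are no circuits.

Up to scaling there are finitely many circuits, so $\kappa$ is finite. It depends only on the features. For one-hot features, circuits are alternating cycles in the bipartite multigraph of states and features. Hence $\kappa\le2d$ for any number of states.

**Theorem 2 (Guarantees for cMDPO).** *Let $0<\eta\le\frac18$.*

*(a) For every parameterization, $\ell_t(\theta)\le J(\pi_\theta)$, with equality at $\theta_t$.*

*(b) The surrogate is concave in the logits.*

*(c) On every problem, exact runs exist. With $L=\max_{s,a}\log(1/\pi_0(a|s))$, they satisfy*
$$J^*-J(\pi_T)\le\frac{1+L/\eta}{(1-\gamma)\,T}+\frac{3\kappa\zeta}{1-\gamma}.\tag{4}$$

The proof is in Appendix C. For uniform $\pi_0$, we have $L\le\log|\mathcal A|$. On linear problems, the bound does not involve the features at all.

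For $\eta\le\frac12$, the same argument gives (4) for sMDPO with $\kappa\zeta$ replaced by $\kappa\zeta+(\kappa+1)\eta$. Its step-size thus acts as additional misspecification.

### 5.3 Optimality of the Error Floor

For unstructured features, $\kappa$ can be very large. The next theorem shows that this dependence is necessary.

**Theorem 3 (Matching lower bounds).**

*(a) Fix any ratio surrogate, $\bar\kappa\ge6$ and $\bar\zeta>0$. There is a problem with one feature, uniform $\pi_0$, $\kappa=\bar\kappa$ and $\zeta\le\bar\zeta$ on which exact runs exist, and all of them satisfy*
$$\lim_{t\to\infty}\big(J^*-J(\pi_t)\big)\ge\min\left\{\frac{\bar\kappa\bar\zeta}{6(1-\gamma)},\,\frac14\right\}.$$

*(b) Every stationary point of $\theta\mapsto J(\pi_\theta)$ satisfies $\|V^*-V^{\pi_\theta}\|_\infty\le\kappa\zeta/(1-\gamma)$. Conversely, take any feature map with $\mathcal U^\perp\neq\{0\}$ and any $0<\bar\zeta<(1-\gamma)/\kappa$. Some problem on a subset of its state-action pairs has $\zeta\le\bar\zeta$ and a stationary point with $\|V^*-V^{\pi_\theta}\|_\infty\ge\kappa\bar\zeta/(2(1-\gamma))$.*

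**Comparison to NPG and policy mirror descent**: Existing bounds use transfer errors and relative condition numbers (Agarwal et al., 2021), concentrability of the iterates (Yuan et al., 2023; Alfano et al., 2023), or gradient dominance (Sherman et al., 2025). These analyses allow average-case errors and finite samples, which we do not treat. Nanda and Chen (2026) give a distribution-free bound for NPG with linear function approximation.

Propagating a given uniform critic error through NPG is standard. The new step in (4) shows that maximizing an *on-policy* surrogate produces a uniform error, however small the weights $\mu_t(s,a)$ become.

**Comparison to experimental design**: With a generative model, an optimal design limits extrapolation error to $O(\sqrt d\,\zeta)$ (Lattimore et al., 2020). Theorem 3(a) rules out such a bound for ratio surrogates even when $d=1$. Its construction resembles the extrapolation example of Tsitsiklis and Van Roy (1996). For state aggregation, Russo (2023) previously obtained a floor linear in the horizon at stationary points.

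**Connection to linear programming**: The quantity $\kappa$ is an $\ell_1$ version of the circuit imbalance measure (Ekbatani et al., 2022). Our use of it adapts the fact that weighted least-squares projections are bounded uniformly over the weights (Stewart, 1989; Todd, 1990).

**Connection to logarithmic lower bounds**: Concave lower bounds on the return were studied by Le Roux (2016). Theorem 2(a) rests on the inequality of Ghosh et al. (2020) that also underlies sMDPO.

## 6 CONCLUSION

We showed that monotonic improvement can end at an almost worthless policy on an exactly linear problem, and we identified the property of a surrogate that prevents this. A surrogate can be chosen without regard to the parameterization if improvement is the only goal. For global convergence with log-linear policies, its response must be linear. The cMDPO surrogate meets this requirement, remains safe and concave, and has the optimal error floor.

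Our convergence results take exact expectations and maximize each surrogate exactly, so they are not sample complexity bounds. We have not evaluated cMDPO empirically. The characterization leaves open non-analytic responses that are linear for negative advantages only.

## Organization of the Appendix

- A: First-order condition
- B: Proofs for Section 4
- C: Proofs for Section 5

## A First-order condition

Throughout, $u_t=\log(\pi_{t+1}/\pi_t)$. Note that $u_t\in\mathcal U$.

**Lemma 1.** *Suppose that $\theta_{t+1}$ maximizes $\sum_{s,a}\mu_t(s,a)f_{s,a}(u_\theta(s,a))$, where each $f_{s,a}$ is differentiable. Set*
$$g_t(s,a)=e^{-u_t(s,a)}f'_{s,a}(u_t(s,a)),\qquad\lambda_t(s)=\sum_a\pi_{t+1}(a|s)g_t(s,a).$$
*Then $y(s,a)=d_t(s)\,\pi_{t+1}(a|s)\,\big(g_t(s,a)-\lambda_t(s)\big)$ belongs to $\mathcal U^\perp$.*

*Proof.* For $v\in\mathcal U$, the policies proportional to $\pi_{t+1}e^{xv}$ are log-linear. At $x=0$, their log-probabilities have derivative $v-\bar v$, where $\bar v(s)=\sum_a\pi_{t+1}(a|s)v(s,a)$. Optimality gives
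$$0=\sum_{s,a}d_t\,\pi_{t+1}\,g_t\,(v-\bar v)=\langle y,v\rangle.\qquad\blacksquare$$

## B Proofs for Section 4

### B.1 Proof of Proposition 1

Call a state *split* if it has the following properties.

- Its actions form a *minority*, which shares one feature vector, and a *majority*, whose feature vector is $0$.
- Its weight $d^\pi(s)$ does not depend on $\pi$.
- The actions in each group share an action-value, which is a continuous function of the minority's total probability $p\in[0,1]$ alone.

Let $Q$ and $W$ be the action-values of the minority and the majority at $p=0$, and let $o=p/(1-p)$ be the minority's odds. Let $F_p(x)$ be the state's term $\sum_a\pi_t(a|s)f(\cdot)$ when the minority's logits are raised by $x$.

**Lemma 2.** *Fix $\xi>0$ and a compact set $X\subset\mathbb R$, and write $h=h(Q,W)$. There are $c,C>0$ such that, for all sufficiently small $p$,*
$$F_p(x)\le F_p(h)-cp\quad\text{whenever }|x-h|\ge\xi,\qquad\text{and}\qquad\sup_{\mathbb R}F_p-\inf_XF_p\le Cp .$$

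*Proof.* The minority's new probability is $q=pe^x/(1-p+pe^x)$. Writing $Q_p,W_p,V_p$ for the current values,
$$F_p'(x)=q(1-q)\left[g\Big(\log\frac qp,Q_p,V_p\Big)-g\Big(\log\frac{1-q}{1-p},W_p,V_p\Big)\right].$$
The bracket is nonincreasing in $x$, so $F_p$ is unimodal.

As $p\to0$, we have $V_p\to W$. Since $g(0,W,W)=0$, it follows that $F_p'(x)/p\to e^xg(x,Q,W)$ uniformly on compact sets. Because $F_p(0)=0$, also $F_p/p\to f(\cdot,Q,W)$ uniformly on compact sets.

The limit has a unique maximizer $h$. Hence the first claim holds at $x=h\pm\xi$, and unimodality extends it to all $|x-h|\ge\xi$. In particular, $F_p$ attains its supremum in $[h-\xi,h+\xi]$. The second claim now follows from uniform convergence. ∎

**Lemma 3.** *Suppose that states $1,\dots,k$ and $\star$ are split. Let the minority's feature vector be the $i$-th unit vector in state $i$ and $\alpha\in\mathbb R^k$ in state $\star$. Let all other features be zero. Put $h_i=h(Q_i,W_i)$ and $\mathbf h=(h_1,\dots,h_k)$, and assume*
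$$\langle\alpha,\mathbf h\rangle<h_i<0\quad\text{for all }i.$$
*There is a $\beta>0$ with the following property. If $\pi_0$ satisfies*
$$o_i\le\beta\quad\text{and}\quad o_\star\le\beta o_i\quad\text{for all }i,\tag{5}$$
*then exact runs exist, and along each of them $o_1,\dots,o_k,o_\star$ decrease to $0$.*

*Proof.* Choose $\xi>0$ so that every $x$ in the box $\mathcal B=\prod_i[h_i-\xi,h_i+\xi]$ satisfies $\langle\alpha,x\rangle\le x_i\le-\xi$ for all $i$. In terms of $x=\theta-\theta_t$,
$$\ell_t-J(\pi_t)=\sum_id(i)F^{i}_{p_i}(x_i)+d(\star)F^\star_{p_\star}(\langle\alpha,x\rangle).$$

Suppose that $\pi_t$ satisfies (5) and that $x\notin\mathcal B$. Replace each coordinate of $x$ that lies outside its interval by $h_i$. The resulting point lies in $\mathcal B$. By Lemma 2, the surrogate increases by at least $c'\min_ip_i-C'p_\star$, for constants $c',C'>0$ independent of $t$. This is positive when $\beta$ is small enough.

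Hence the maximum is attained, and every maximizer lies in $\mathcal B$. The update multiplies $o_i$ by $e^{x_i}\le e^{-\xi}$ and $o_\star$ by $e^{\langle\alpha,x\rangle}\le e^{x_i}$. Thus (5) is preserved and all the odds decrease geometrically. ∎

*Proof of Proposition 1.* Choose $Q_1<W_1$ and $Q_2<W_2$ at which $h(Q,W)/(Q-W)$ takes different values. Then $w=(Q_1-W_1,\,Q_2-W_2)$ and $\mathbf h$ are linearly independent. Set $Q_\star=1-\delta/3$ and $W_\star=\delta/3$, and choose $\alpha\in\mathbb R^2$ with
$$\langle\alpha,w\rangle=Q_\star-W_\star,\qquad\langle\alpha,\mathbf h\rangle=\min(h_1,h_2)-1 .$$

The MDP has split states $1,2,\star$, with features as in Lemma 3, and two absorbing states with constant rewards. The values of the absorbing states are chosen to bracket the six numbers above. An action that is to have value $Q$ earns $(1-\gamma)Q$ and moves to a random absorbing state of mean value $Q$. All action-values are then independent of the policy. They belong to $\mathcal U$ with coefficient vector $w$, so the problem is linear.

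Take $n^2$ actions. Place $n$ of them in the minority in states $1$ and $2$, and one in the minority in state $\star$. Under the uniform policy, $o_i=1/(n-1)$ and $o_\star/o_i=1/(n+1)$. For large $n$, condition (5) holds and $p_\star\le\delta/3$. With two actions, choose $\pi_0$ to satisfy these conditions directly.

Let $d_0(\star)=1-\delta/3$. By Lemma 3, $p_\star$ never increases, so
$$J(\pi_t)\le\delta/3+W_\star+p_\star\le\delta .$$
On the other hand, $\theta=xw$ gives $p_\star\to1$ as $x\to\infty$. Hence $\sup_\theta J(\pi_\theta)\ge(1-\delta/3)^2\ge1-\delta$. ∎

### B.2 Proof of Proposition 2

By safety, $J(\pi_t)$ is nondecreasing and
$$0\le\ell_t(\theta_{t+1})-J(\pi_t)\le J(\pi_{t+1})-J(\pi_t)\to0.\tag{6}$$
Since the problem is linear, $\varepsilon_t=u_t-\eta A_t$ belongs to $\mathcal U$. We first show that $\varepsilon_t\to0$.

Suppose otherwise. Pass to a subsequence along which $\pi_t\to\bar\pi$ and every coordinate of $\varepsilon_t$ converges in $[-\infty,\infty]$, with a nonempty set $I$ of coordinates whose limit is nonzero. Call a pair $(s,a)$ *heavy* if $\bar\pi(a|s)>0$.

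**Step 1: heavy pairs have vanishing advantage.** For any policy $\pi$ and $x>0$, define
$$\Lambda(\pi,x)=\sum_{s,a}\mu^\pi(s,a)\,f\Big(xA^\pi(s,a)-\log\sum_{a'}\pi(a'|s)e^{xA^\pi(s,a')},\,Q^\pi(s,a),\,V^\pi(s)\Big).$$
The policy proportional to $\pi_te^{xA_t}$ is log-linear, so $\Lambda(\pi_t,x)\le\ell_t(\theta_{t+1})-J(\pi_t)$. By continuity and (6), $\Lambda(\bar\pi,x)\le0$ for all $x>0$.

Now $\Lambda(\bar\pi,0)=0$ and $\partial_x\Lambda(\bar\pi,0)=\sum\mu^{\bar\pi}(A^{\bar\pi})^2$, so this sum is zero. Since $d^{\bar\pi}\ge d_0>0$, we conclude that $A_t\to0$ on heavy pairs.

**Step 2: the mass of $I$ vanishes.** Each term $\mu_tf(u_t,Q_t,V_t)$ of the surrogate is at most $\mu_tf(\eta A_t,Q_t,V_t)$. This upper bound tends to zero, by Step 1 on heavy pairs and because $\mu_t\to0$ on the others. The terms have a nonnegative sum by (6), so each of them tends to zero.

On a heavy pair, it follows that $f(u_t,Q_t,V_t)\to0$, while $Q_t$ and $V_t$ have a common limit $V$. Since $f$ is unimodal and $f(\pm\xi,V,V)<0$ for every $\xi>0$, this forces $u_t\to0$. Thus no heavy pair belongs to $I$, and heavy pairs asymptotically carry all the mass of $\pi_{t+1}$. Hence
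$$m_t:=\sum_{(s,a)\in I}\pi_{t+1}(a|s)\to0 .$$

**Step 3: a fixed direction violates optimality.** Let $\mathcal U_I$ be the subspace of vectors in $\mathcal U$ that vanish outside $I$. Restriction to the complement of $I$ is injective on $\mathcal U\cap\mathcal U_I^\perp$. Since $\varepsilon_t\to0$ outside $I$, its component in that subspace tends to zero. Projecting one sufficiently late $\varepsilon_t$ onto $\mathcal U_I$ therefore gives a fixed $v\in\mathcal U$ with support $I$ and the same signs as $\lim\varepsilon_t$.

The only zero of $g(\cdot,Q,V)$ is $\eta(Q-V)$. Consequently, $g_t\to0$ outside $I$. On $I$, we eventually have $g_tv<0$ and $|g_t|\ge\sigma$ for some $\sigma>0$. Put
$$n_t=\sum_{(s,a)\in I}\pi_{t+1}(a|s)\,|g_t(s,a)|\ \ge\ \sigma m_t>0 .$$
Then $|\lambda_t(s)|\le n_t+o(1)$ for every $s$. Lemma 1 gives
$$\sum_{s,a}d_t\,\pi_{t+1}\,g_t\,v=\sum_{s,a}d_t\,\pi_{t+1}\,\lambda_t\,v .$$
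In absolute value, the left side is at least $cn_t$ and the right side is at most $C(n_t+o(1))m_t$, for constants $c,C>0$. Dividing by $n_t$ gives $c\le Cm_t+o(1)$. This contradicts Step 2.

**Step 4: convergence.** We have shown that $\varepsilon_t\to0$ along the whole sequence. Since $\sum_{t<T}u_t=\log(\pi_T/\pi_0)$ is bounded above, every pair satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}A_t(s,a)\le0 .$$
By (1), the averages of $J^*-J(\pi_t)$ tend to zero. Monotonicity gives $J(\pi_t)\to J^*$. ∎

## C Proofs for Section 5

### C.1 Two lemmas

**Lemma 4.** *If $x$ has the same sign as some $y\in\mathcal U^\perp$ in every coordinate, then $\|x\|_\infty\le\kappa\operatorname{dist}(x,\mathcal U)$.*

*Proof.* Every vector of a subspace is a sum of circuits of that subspace, each of which agrees in sign with the vector on its own support (Rockafellar, 1969). So if $x(i)\ne0$, there is a circuit $c$ with $c(i)\ne0$ and $c(j)x(j)\ge0$ for all $j$. For every $v\in\mathcal U$,
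$$|c(i)|\,|x(i)|\le\langle c,x\rangle=\langle c,x-v\rangle\le\|c\|_1\,\|x-v\|_\infty.\qquad\blacksquare$$

The next lemma adapts the NPG analysis of Agarwal et al. (2021).

**Lemma 5.** *Suppose that $\eta\le1$, that $J(\pi_t)$ is nondecreasing, and that $u_t=\eta(A_t+\varepsilon_t-z_t)$, where $z_t$ depends only on the state and $\|\varepsilon_t\|_\infty\le\bar\varepsilon$. Then (4) holds with $\bar\varepsilon$ in place of $\kappa\zeta$.*

*Proof.* We may assume $\bar\varepsilon\le1-\gamma$, since the bound is trivial otherwise. Fix a state $s$ and write $p=\pi_t(\cdot|s)$, $q=\pi_{t+1}(\cdot|s)$ and $\bar A_t(s)=\langle q,A_t\rangle$. Averaging $u_t$ under $q$ and under $p$ gives
$$\mathrm{KL}(q\|p)=\eta\big(\bar A_t+\langle q,\varepsilon_t\rangle-z_t\big),\qquad-\mathrm{KL}(p\|q)=\eta\big(\langle p,\varepsilon_t\rangle-z_t\big).$$
The first identity implies $z_t\le\bar A_t+\bar\varepsilon$. Subtracting the two identities and applying Pinsker's inequality,
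$$\eta\bar A_t\ge\|q-p\|_1^2-\eta\bar\varepsilon\|q-p\|_1\ge-\eta^2\bar\varepsilon^2/4 .$$
This holds at every state. Applying (1) from the initial state $s$,
$$V_{t+1}(s)-V_t(s)\ge\bar A_t(s)-\frac{\eta\bar\varepsilon^2}{4(1-\gamma)}\ge z_t(s)-2\bar\varepsilon .$$
Therefore $A_t\le u_t/\eta+V_{t+1}-V_t+3\bar\varepsilon$. Summing over $t<T$ gives, at every pair,
$$\sum_{t<T}A_t\le L/\eta+1+3\bar\varepsilon T .$$
Now sum against $\mu^{\pi^*}$, whose total mass is $1/(1-\gamma)$. By (1) and monotonicity, the left side becomes at least $T\,(J^*-J(\pi_T))$. ∎

### C.2 Proof of Theorem 2

Let $\bar x$ denote $x$ clipped to $[-\frac12,\frac12]$. Then $\Psi'(x)=e^{\bar x}(\frac12-\bar x)$, which is continuous, nonnegative and nonincreasing. Thus $\Psi$ is concave and nondecreasing.

**(a)** We first recall the logarithmic lower bound. Importance weighting and $e^x\ge1+x$ give
$$J(\pi_\theta)=\sum_k\gamma^k\,\mathbb E_{\pi_t}\Big[r_k\exp\sum_{j\le k}u_\theta(s_j,a_j)\Big]\ge J(\pi_t)+\sum_{s,a}\mu_tQ_tu_\theta .$$
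By concavity of $\Psi$, the integrand in (3) is at most its tangent at $u=0$, which is $(\hat A+\frac1{2\eta})u$. Hence
$$\ell_t(\theta)\le J(\pi_t)+\sum_{s,a}\mu_tQ_tu_\theta-\sum_sd_t(s)\Big(\frac1{2\eta}-b_t(s)\Big)\mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$
The last sum is nonnegative, which proves (a).

**(b)** Each $u_\theta(s,a)$ is concave in the logits, and $\Psi$ is concave and nondecreasing.

**(c)** Every term of (3) is bounded above and tends to $-\infty$ as $u_\theta(s,a)\to-\infty$. The log-linear policies whose probabilities are all at least a given positive number form a compact set. Hence a maximizer exists.

Let $\Gamma(x)=e^{-x}\Psi'(x)$. This function is nonincreasing and equals $\frac12-x$ on $[-\frac12,\frac12]$. Apply Lemma 1 to $\eta\ell_t$. It gives
$$g_t=\mathbb E\,\Gamma(u_t-\eta\hat A),\qquad\lambda_t(s)=\sum_a\pi_t(a|s)\,\mathbb E\big[e^{\eta\hat A}\,\Psi'(u_t-\eta\hat A)\big].$$

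We bound $\lambda_t$ using
$$e^{-1/2}-e^{x-1}\le\Psi'(x)\le e^{-1/2}.$$
The lower bound is immediate for $|x|\ge\frac12$. Between these points, $\Psi'$ is concave as a function of $e^x$ and the lower bound is affine in $e^x$, so it holds there too. Since $|\eta\hat A|\le\frac18$ and $\sum_a\pi_te^{u_t}=1$,
$$\tfrac18<e^{-5/8}-e^{-1}\le\lambda_t(s)\le e^{-3/8}<\tfrac78 .$$

Define $\tau=\eta(Q_t-b_t)+\frac12-\lambda_t$. The random variable
$$\tau-\eta\hat A=\tfrac12-\lambda_t+\eta(Q_t-\hat Q)$$
lies in a compact subset of $(-\frac12,\frac12)$. By unbiasedness, $\mathbb E\,\Gamma(u-\eta\hat A)=\lambda_t+\tau-u$ for all $u$ near $\tau$. This function of $u$ is nonincreasing on the whole line. Therefore $g_t-\lambda_t$ has the sign of $\tau-u_t$ at every pair.

By Lemmas 1 and 4,
$$\|\tau-u_t\|_\infty\le\kappa\operatorname{dist}(\tau-u_t,\mathcal U)=\kappa\eta\operatorname{dist}(Q_t,\mathcal U)\le\eta\kappa\zeta .$$
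Since $\tau-\eta A_t$ depends only on the state, Lemma 5 applies with $\bar\varepsilon=\kappa\zeta$. The monotonicity it requires follows from (a). ∎

**The bound for sMDPO.** Here $g_t=((1+\eta A_t)e^{-u_t}-1)/\eta$, so $\lambda_t=0$. Thus $g_t$ has the sign of $\tau-u_t$ for $\tau=\log(1+\eta A_t)$. For $\eta\le\frac12$, we have $\|\tau-\eta A_t\|_\infty\le\eta^2$. Lemma 4 gives
$$\|u_t-\eta A_t\|_\infty\le\kappa(\eta\zeta+\eta^2)+\eta^2,$$
and Lemma 5 applies with $\bar\varepsilon=\kappa\zeta+(\kappa+1)\eta$.

### C.3 Proof of Theorem 3

**(a)** Set $K=\bar\kappa/2-1$, so that $K\ge\max(2,\bar\kappa/3)$. Set $\Delta=\min\{K\bar\zeta,(1-\gamma)/2\}$. Take two absorbing split states $1$ and $\star$, each with initial probability $\frac12$.

- In state $1$, the minority has feature $1$ and its reward is $\Delta/K$ below the majority's.
- In state $\star$, the minority has feature $K$ and its reward is $\Delta$ above the majority's.

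These rewards can be placed in $(0,1-\gamma)$.

We have $Q^\pi(s,a)=r(s,a)+\gamma V^\pi(s)$. The coefficient $w=\Delta/K$ fits state $\star$ exactly, and with the best offset it fits state $1$ to within $\Delta/K$. Hence $\zeta\le\bar\zeta$.

A circuit either involves two actions from the same group, or has coefficients proportional to $(K,-K,-1,1)$ on one action from each of the four groups. Hence $\kappa=2K+2=\bar\kappa$.

Since $Kh_1<h_1<0$, Lemma 3 applies with the group sizes used for Proposition 1. In the limit, state $\star$ loses $\Delta$ at every step. The limiting gap is $\Delta/(2(1-\gamma))$, which gives the claim.

**(b)** The gradient of $J(\pi_\theta)$ is $\sum\mu^{\pi_\theta}A^{\pi_\theta}\phi$, and $\mu^{\pi_\theta}A^{\pi_\theta}$ sums to zero within each state. At a stationary point, this vector therefore belongs to $\mathcal U^\perp$. Lemma 4 gives $\|A^{\pi_\theta}\|_\infty\le\kappa\zeta$, and (1) gives the upper bound.

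For the converse, choose a circuit $c$ and a pair $i$ with $c(i)>0$ and $\|c\|_1=\kappa c(i)$. Keep only the pairs in the support of $c$, and make every state absorbing. With $\xi=\bar\zeta/2$, define
$$A(i)=\kappa\xi,\qquad A(j)=\xi\operatorname{sign}c(j)\quad(j\ne i).$$
Use the rewards $(1-\gamma)/2+A$. Choose $d_0(s)\pi_0(a|s)$ proportional to $c(s,a)/A(s,a)$, which is positive.

Since $c$ sums to zero within each state, $A^{\pi_0}=A$. Moreover, $\mu^{\pi_0}A$ is proportional to $c$, so $\theta=0$ is stationary. By minimality, $c$ spans $\mathcal U^\perp$ for the restricted problem. Hence
$$\zeta=\operatorname{dist}(A,\mathcal U)=\frac{\langle c,A\rangle}{\|c\|_1}\le2\xi=\bar\zeta .$$
At the state containing $i$, we have $V^*-V^{\pi_0}=\kappa\xi/(1-\gamma)$. ∎
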